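# Two-sided bounds between t-closeness and α-protection over weighted contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruggieri proved that a $t$-close table with two groups and a binary decision has risk difference at most $\min\{2t,t+\hat p,1\}$ in every context, where $\hat p$ is the frequency of the rarer decision. He also showed that the converse fails. We sharpen the theorem, extend it to any finite set of groups and any finite metric space of decisions, and prove a converse for a wider class of contexts. Let $\alpha^*$ be the largest disparity between two groups, in either direction, over all reweightings of the blocks of tuples that agree on the non-protected attributes. We give an explicit upper bound on $\alpha^*$ that never exceeds Ruggieri's, can be arbitrarily smaller, and is within a factor $3+2\sqrt2$ of $\alpha^*$ on every table. Conversely, suppose $\alpha^*\le\alpha$ for all pairs of groups, and take the non-protected attributes as quasi-identifiers. Then the table is $t$-close for the decision and $s$-close for the protected attribute, for some $s,t$ with $st\le 27\alpha/8$. The constant $27/8$ is optimal. For binary decisions we also treat ratio-based measures.

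**Keywords.** $t$-closeness, α-protection, Simpson's paradox, earth mover's distance.

## 1 Introduction

The model of $t$-closeness [13] limits what the quasi-identifiers of a record reveal about a sensitive attribute. The model of α-protection [16] limits the disparity between the decisions received by two groups in every context, such as "applicants for a car loan". Ruggieri [15, Thm. 10] linked the two for a binary decision and two groups. If the decision is sensitive and all other attributes are quasi-identifiers, then a $t$-close table is $bd(t)$-protective for risk difference and extended difference, where

$$bd(t)=\min\{2t,\ t+\hat p,\ 1\}$$

and $\hat p$ is the frequency of the rarer decision.

No better function of $t$ and $\hat p$ exists for risk difference, but on a given table the bound can be very loose. Suppose a bank decides on income alone, and women make up the same share of every income class. No context defined by income shows any disparity, yet $bd(t)=1$. The theorem also has no converse, and its extension to multi-valued decisions and protected attributes is the first open problem listed in [15].

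We address all three points. Call a *block* the set of tuples with given values of the non-protected attributes. Let $\alpha^*$ be the largest disparity between two groups, in either direction, over all non-negative weightings of the blocks. Disparity is measured by the earth mover's distance. For arbitrary finite domains we prove the following.

- **A sharper bound** (Thm. 7). In a $t$-close table, $\alpha^*\le U=\beta+\gamma(W-\beta)$. Here $W\le 2t$ is the spread of the decision distributions, $\beta\le W$ is the largest disparity inside a block, and $\gamma\in[0,1]$ measures how unevenly the groups are distributed over the blocks. In the setting of [15], $U\le W\le bd(t)$.
- **Tightness on every table** (Thm. 10). We always have $U\le(3+2\sqrt2)\,\alpha^*$. So no other bound on $\alpha^*$ can gain more than a factor $5.83$ on any table.
- **A converse with the optimal constant** (Thm. 12). Suppose $\alpha^*\le\alpha$ for all pairs of groups. Then the blocks are $t$-close for the decision and $s$-close for the protected attribute, with $st\le 27\alpha/8$.

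The last two results are the main contribution. They fail if contexts are restricted to itemsets (Ex. 17), but weaker versions hold for unweighted unions of blocks.

Sects. 2 and 3 fix the notation. Sect. 4 proves the three results and an analogue for ratio-based measures. Sect. 5 deals with unweighted contexts. Earlier work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

As in [15], a table has *potentially non-discriminatory* (PND) attributes, one *potentially discriminatory* (PD) attribute, and one *decision* attribute. All domains are finite. Every PD value occurs in the table, and there are at least two decision values.

A *block* is a maximal non-empty set of tuples that agree on all PND attributes. A *cell* is a maximal non-empty set of tuples that agree on the PND attributes and the PD attribute. We write $P$ for the distribution of decisions in the whole table.

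The decision domain carries a metric. For a function $\varphi$ on this domain, let $\varphi(Q)$ be its mean under a distribution $Q$. By Kantorovich–Rubinstein duality, the earth mover's distance is the norm

$$\|Q-Q'\|=\max\{\varphi(Q)-\varphi(Q') : \varphi \text{ is 1-Lipschitz}\}.$$

If distinct values are at distance 1, this is the *variational distance* $\max_E\,(Q(E)-Q'(E))$. For a binary decision we use this metric and identify a distribution with its rate of negative decisions. The norm is then the absolute value.

**Definition 1.** A table is *$t$-close* if the decision distribution of every cell is within distance $t$ of $P$. We let $t^*$ be the largest distance between the decision distribution of a block and $P$. We let $s^*$ be the largest variational distance between the PD distribution of a block and that of the table.

The first notion is the hypothesis of [15, Thm. 10]. The numbers $t^*$ and $s^*$ are the closeness levels of the decision and of the PD attribute when only the PND attributes are quasi-identifiers.

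## 3 Discrimination analysis

### 3.1 Weighted contexts

A *group* is a non-empty set of PD values. Fix two groups $G$ and $H$, which may overlap. Block $i$ contains $n_i$ members of $G$, with decision distribution $x_i$, and $m_i$ members of $H$, with decision distribution $y_i$. Following the treatment of tokenism in [15], we set $x_i=P$ if $n_i=0$, and $y_i=P$ if $m_i=0$. Blocks with $n_i=m_i=0$ do not affect the comparison of $G$ with $H$ and are left out of it.

**Definition 2.** A *weighted context* is a non-zero vector $w\ge0$ indexed by the blocks. Put $n(w)=\sum_i w_in_i$, $m(w)=\sum_i w_im_i$, and

$$x(w)=\frac{\sum_i w_in_ix_i}{n(w)},\qquad y(w)=\frac{\sum_i w_im_iy_i}{m(w)},$$

where a fraction with denominator zero stands for $P$. The *worst-case disparity* is

$$\alpha^*=\alpha^*(G,H)=\sup_w\|x(w)-y(w)\|.$$

A table is *strongly α-protective* if $\alpha^*(G,H)\le\alpha$ for all groups $G,H$.

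It is enough to check groups consisting of one PD value. Indeed, the distribution of a larger group is a mixture of those of its values, and the norm is convex.

In the binary setting, $x(w)-y(w)$ is the risk difference RD when $G$ and $H$ are the protected and the unprotected group. It is the extended difference ED when $H$ is the whole population. The contexts of [15] are covers of PND itemsets, possibly with disjunctive items. These are unions of blocks, so $\alpha^*\le\alpha$ implies α-protection.

Fractional weights also occur in practice. A range query that partly overlaps a generalized block gives the block a fractional weight, as in the count estimates of [15, Sect. 6]. So does a randomized selection rule based on the PND attributes.

### 3.2 Three parameters of a table

Let $\ell_i=\log(n_i/m_i)\in[-\infty,\infty]$ and $\Delta_{ij}=|\ell_i-\ell_j|$, with equal infinite values at distance 0. Put

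$$T_{ij}=\frac{\sqrt{n_im_j}-\sqrt{n_jm_i}}{\sqrt{n_im_j}+\sqrt{n_jm_i}},$$

with $0/0=0$. Then $T$ is antisymmetric, $T_{ij}\ge0$ when $\ell_i\ge\ell_j$, and $|T_{ij}|=\tanh(\Delta_{ij}/4)$. Since $\tanh$ is increasing and subadditive on $[0,\infty]$, $|T|$ satisfies the triangle inequality.

**Definition 3.** The *local disparity* is $\beta=\max_i\|x_i-y_i\|$. The *spread* $W$ is the diameter of the set of all $x_i$ and $y_i$. The *imbalance* is $\gamma=\tanh(\Delta/4)$, where $\Delta=\max_{i,j}\Delta_{ij}$. Finally,

$$U=\beta+\gamma\,(W-\beta).$$

Clearly $\beta\le U\le W$. Also $\beta\le\alpha^*$, since a single block is a context.

## 4 Data anonymization and non-discrimination

### 4.1 A generalization property for pairs of blocks

Because of Simpson's paradox, α-protection cannot be checked one block at a time [15]. Over weighted contexts, it can be checked two blocks at a time.

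**Lemma 4.** *For every weighted context $w$, the pair $(x(w),y(w))$ is a convex combination of pairs $(x(w'),y(w'))$ in which each $w'$ is supported on at most two blocks.*

*Proof.* If $n(w)=0$, then $x_i=P=x(w)$ on the support of $w$. So the pair is a convex combination of the pairs $(x_i,y_i)$. The case $m(w)=0$ is symmetric.

Otherwise, consider the polytope $\{w'\ge0: n(w')=n(w),\ m(w')=m(w)\}$. It is bounded because $n_i+m_i>0$ for all $i$. It has two equality constraints, so its vertices have at most two non-zero coordinates. The map $w'\mapsto(x(w'),y(w'))$ is affine on it, and $w$ is a convex combination of vertices. □

When two blocks $i,j$ are fixed, we write $x[u]=ux_i+(1-u)x_j$, and similarly for other quantities indexed by blocks. Note that

$$x[u]-y[v]=u(x_i-y_i)+(1-u)(x_j-y_j)+(u-v)(y_i-y_j).\tag{1}$$

**Lemma 5.** *Consider the weighted contexts supported on $\{i,j\}$.*

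*(a) Each has $(x(w),y(w))=(x[u],y[v])$ for some $u,v\in[0,1]$ with $|u-v|\le|T_{ij}|$.*

*(b) The pair $\big(x[\frac{1+T_{ij}}2],\,y[\frac{1-T_{ij}}2]\big)$ is a limit of pairs $(x(w),y(w))$.*

*(c) If $n_i,m_i,n_j,m_j>0$, then positive weights give exactly the values $u,v\in(0,1)$ with $\operatorname{logit}u-\operatorname{logit}v=\ell_i-\ell_j$.*

*Proof.* Put $u=w_in_i/n(w)$ and $v=w_im_i/m(w)$. If one of the two is undefined, set it equal to the other. This represents the pair as required, and (c) follows at once.

For (a), we may assume $u\ne v$. Then

$$u-v=\frac{w_iw_j(n_im_j-n_jm_i)}{n(w)\,m(w)}.$$

By Cauchy–Schwarz, $n(w)m(w)\ge w_iw_j(\sqrt{n_im_j}+\sqrt{n_jm_i})^2$. Hence $|u-v|\le|T_{ij}|$.

For (b), assume $\ell_i\ge\ell_j$ by symmetry. If all four counts are positive, take $w_k=(n_km_k)^{-1/2}$. If some count is zero and $\ell_i>\ell_j$, then $n_i,m_j>0$ and $T_{ij}=1$. Let $w_i/w_j\to0$ if $n_j=0$, and let $w_j/w_i\to0$ otherwise. In both cases $(u,v)\to(1,0)$. Finally, if some count is zero and $\ell_i=\ell_j$, then one group is absent from both blocks, say $n_i=n_j=0$. Take $w_k=1/m_k$. □

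For a binary decision this gives an exact test, using a number of operations quadratic in the number of blocks.

**Theorem 6.** *Let the decision be binary, and put $b_i=\alpha-x_i+y_i$. Then $x(w)-y(w)\le\alpha$ for every weighted context if and only if all $b_i\ge0$ and, for all $i\ne j$,*

$$n_im_j(x_i-y_j-\alpha)+n_jm_i(x_j-y_i-\alpha)\le2\sqrt{n_im_in_jm_j\,b_ib_j}.$$

*Proof.* The conditions $b_i\ge0$ are necessary. They also suffice for contexts with $n(w)m(w)=0$, where $x(w)-y(w)$ is an average of the $x_i-y_i$. By Lemma 4, it remains to decide when

$$n(w)m(w)\big(\alpha-x(w)+y(w)\big)=\sum_{k,l\in\{i,j\}}w_kw_l\,n_km_l(\alpha-x_k+y_l)$$

is non-negative for all $w_i,w_j\ge0$. A form $Aw_i^2+Bw_iw_j+Cw_j^2$ with $A,C\ge0$ has this property exactly when $-B\le2\sqrt{AC}$. □

### 4.2 From t-closeness to α-protection

Let $D(P,t)\le 2t$ be the diameter of the ball of distributions within distance $t$ of $P$. For variational distance it has a closed form. If $E$ is a proper non-empty set of decisions, then $Q(E)$ ranges over an interval of length $\min\{t,P(E)\}+\min\{t,1-P(E)\}$ as $Q$ ranges over the ball. Maximizing over $E$ gives

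$$D(P,t)=\min\{2t,\ t+\hat p,\ 1\},\qquad \hat p=\max_E\min\{P(E),1-P(E)\}.$$

For a binary decision this is $bd(t)$.

**Theorem 7.** *(a) For every $t$-close table and all groups $G,H$,*

$$\alpha^*\le U\le\beta+\gamma\,\big(D(P,t)-\beta\big)\le D(P,t).$$

*(b) Fix a rational $P$ of full support, $t>0$, $\beta_0\in[0,D(P,t)]$ and $\gamma_0\in[0,1]$. Consider the $t$-close tables with decision distribution $P$ and two PD values, taken as $G$ and $H$, that satisfy $\beta\le\beta_0$ and $\gamma\le\gamma_0$. The supremum of $\alpha^*$ over these tables is $\beta_0+\gamma_0(D(P,t)-\beta_0)$.*

*Proof.* (a) By Lemmas 4 and 5(a), it suffices to bound $\|x[u]-y[v]\|$ for $|u-v|\le\gamma$. Exchanging the blocks if necessary, assume $u\ge v$. Then

$$x[u]-y[v]=v(x_i-y_i)+(1-u)(x_j-y_j)+(u-v)(x_i-y_j)$$

has norm at most $\beta+(u-v)(W-\beta)\le U$. Each $x_i$ and $y_i$ is either $P$ or a mixture of cell distributions, so it lies in the ball of radius $t$ around $P$. Hence $W\le D(P,t)$, which gives the other two inequalities.

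(b) The upper bound follows from (a) by monotonicity in $\beta$ and $\gamma$. For the lower bound, choose rational $Q,Q'$ in the ball such that $L=\|Q-Q'\|$ is close to $D(P,t)$. Choose a rational $\theta\in[0,1]$ such that $\theta L$ is at most $\beta_0$ and close to it. Create two blocks with

$$x_1=Q,\quad y_1=Q+\theta(Q'-Q),\quad x_2=Q'+\theta(Q-Q'),\quad y_2=Q'.$$

Give them positive counts such that $T_{12}\in[0,\gamma_0]$ is close to $\gamma_0$. Lemma 5(b) and (1) give $\alpha^*\ge\theta L+T_{12}(L-\theta L)$.

It remains to make the overall distribution equal to $P$. Let $M$ be the distribution in the two blocks together. Add a third block, $1/\varepsilon$ times as large as their union, with $\ell_3=\ell_1$ and $x_3=y_3=P+\varepsilon(P-M)$. For small rational $\varepsilon>0$ this is a distribution in the ball. The overall distribution is now $P$, and $\beta$ and $\gamma$ are unchanged. Scale all counts to integers. □

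Part (a) contains Thm. 10 and Cor. 14 of [15]. It is strictly stronger whenever $\gamma<1$ and $\beta<bd(t)$. The condition $\gamma<1$ just says that both groups occur in every block.

**Example 8.** Let the decision be binary, with $P=0.5$ and cell rates ranging from $0.1$ to $0.9$. Suppose that the two groups differ by at most $0.02$ within each block, and that the protected share of each block lies in $[0.48,0.52]$. Then $bd(t)=0.8$. Since $\gamma\le0.04$, Thm. 7 gives $|RD|\le0.02+0.04\cdot0.78=0.0512$ in every context.

### 4.3 From α-protection to t-closeness

We now show that $U$ is nearly attained on every table. The difficulty is that the blocks with extreme decision distributions need not be those with extreme group ratios. The next lemma handles the four extreme blocks together.

**Lemma 9.** *Let $z_k$, $e_k$ and $T_{kl}=-T_{lk}$ be real numbers indexed by a finite set, such that $|T|$ satisfies the triangle inequality. Let $a,b,c,d$ be indices, not necessarily distinct, with $z_b\le z_k\le z_a$, $T_{ck}\ge0$ and $T_{kd}\ge0$ for all $k$. Put*

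$$M_{kl}=T_{kl}(z_k-z_l)+\tfrac12(e_k+e_l).$$

*If $|e_k|\le\beta$ and $|M_{kl}|\le\alpha$ for all $k,l$, then*

$$T_{cd}\,(z_a-z_b)\le2\alpha+\sqrt{4\alpha^2+(\alpha+\beta)^2}.$$

*Proof.* Let $S=T_{cd}(z_a-z_b)$, and let $\Sigma=M_{cb}+M_{ad}-M_{ca}-M_{bd}\le4\alpha$. The terms $e_k$ cancel, leaving

$$\Sigma=T_{ca}(z_a-z_c)+T_{cb}(z_c-z_b)+T_{ad}(z_a-z_d)+T_{bd}(z_d-z_b).$$

If $z_c\ge z_d$, regroup this as

$$(T_{ca}+T_{ad})(z_a-z_c)+(T_{cb}+T_{ad})(z_c-z_d)+(T_{cb}+T_{bd})(z_d-z_b).$$

If $z_c<z_d$, regroup it as

$$(T_{ca}+T_{ad})(z_a-z_d)+(T_{ca}+T_{bd})(z_d-z_c)+(T_{cb}+T_{bd})(z_c-z_b).$$

In both cases the three differences are non-negative and sum to $z_a-z_b$. By the triangle inequality, the outer coefficients are at least $T_{cd}$ and the middle one is at least $T_{cd}-|T_{ab}|$. Therefore $S\le4\alpha+|T_{ab}|\,|z_c-z_d|$. Multiplying by $S\ge0$,

$$S^2\le4\alpha S+|T_{ab}(z_a-z_b)|\cdot|T_{cd}(z_c-z_d)|\le4\alpha S+(\alpha+\beta)^2.$$

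Solving for $S$ gives the claim. □

**Theorem 10.** *For every table and all groups $G,H$,*

$$\frac{U}{3+2\sqrt2}\le\alpha^*\le U.$$

*If $\beta=0$, the constant $3+2\sqrt2$ can be replaced by $2+\sqrt5$, and by nothing smaller.*

*Proof.* The upper bound is Thm. 7(a), since every table is $t$-close for some $t$.

For the lower bound, take two of the distributions $x_k,y_k$ at distance $W$, and a 1-Lipschitz $\varphi$ that attains this distance. Put

$$z_k=\tfrac12\big(\varphi(x_k)+\varphi(y_k)\big),\qquad e_k=\varphi(x_k)-\varphi(y_k).$$

Let $a,b$ maximize and minimize $z_k$, and let $c,d$ maximize and minimize $\ell_k$. Then $T_{cd}=\gamma$ and $|e_k|\le\beta$. Both $\varphi(x_k)$ and $\varphi(y_k)$ lie within $\beta/2$ of $z_k$, so $W-\beta\le z_a-z_b$.

For the pair of Lemma 5(b) on blocks $k,l$, the two means of $\varphi$ differ by exactly $M_{kl}$. Also $M_{kk}=e_k$. Hence $|M_{kl}|\le\alpha^*$ for all $k,l$, and Lemma 9 yields

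$$U\le\beta+2\alpha^*+\sqrt{4(\alpha^*)^2+(\alpha^*+\beta)^2}.$$

Substituting $\beta\le\alpha^*$ or $\beta=0$ gives the two constants. Optimality for $\beta=0$ is shown in Ex. 11. □

**Example 11.** Let $\theta=\sqrt5-2$, so that $1-\theta^2=4\theta$. Any two of the four points

$$(\xi_k,\eta_k)=(1,\theta),\ (-1,-\theta),\ (-\theta,1),\ (\theta,-1)$$

satisfy $|\xi_k-\xi_l|\,|\eta_k-\eta_l|=4\theta$. Take a binary decision and four blocks with $\ell_k=4\varepsilon\xi_k$ and $x_k=y_k=\frac12+\frac14\eta_k$. By Lemmas 4 and 5 and by (1),

$$\alpha^*=\max_{k,l}|T_{kl}|\,|y_k-y_l|\le\varepsilon\theta,\qquad\text{while}\qquad U=\tfrac12\tanh(2\varepsilon).$$

Thus $\liminf U/\alpha^*\ge1/\theta=2+\sqrt5$ as $\varepsilon\to0$. Both quantities are continuous in the $\ell_k$ and $y_k$, so rational approximation gives actual tables.

The converse can also be stated directly in terms of the closeness levels of Def. 1. In this form we obtain the exact constant for all tables.

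**Theorem 12.** *Every strongly α-protective table satisfies*

$$s^*\,t^*\le\frac{27}{8}\,\alpha,$$

*and it is $(t^*+\alpha)$-close. In particular, $\min\{s^*,t^*\}\le\sqrt{27\alpha/8}$. The constant $27/8$ is optimal in both inequalities, even for binary PD and decision attributes.*

*Proof.* Comparing one PD value with the whole population shows that each cell is within $\alpha$ of its block. This gives $(t^*+\alpha)$-closeness.

Let $S=s^*t^*$, and assume $S>0$. Choose a block $a$ and a 1-Lipschitz $\varphi$ whose mean in $a$ exceeds $\varphi(P)$ by $t^*$. Choose a block $c$ and a group $G$ whose share in $c$ exceeds its overall share by $s^*$. Let $H$ be the complement of $G$. For a tuple, let $X$ be the indicator of $G$, and let $Y$ be the value of $\varphi$ at its decision.

A weighted context defines a law on tuples, in which each tuple has probability proportional to the weight of its block. These laws are closed under mixtures. If $G$ has probability $\pi$ under such a law, then

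$$\operatorname{Cov}(X,Y)=\pi(1-\pi)\big(\varphi(x(w))-\varphi(y(w))\big).\tag{2}$$

So every such covariance lies in $[-\delta,\delta]$, where $\delta=\alpha/4$. If two laws $k,l$ have covariances $\kappa_k,\kappa_l$, their mixture with weights $u$ and $1-u$ has covariance

$$u\kappa_k+(1-u)\kappa_l+u(1-u)K_{kl},\qquad K_{kl}=(E_kX-E_lX)(E_kY-E_lY).\tag{3}$$

We use three laws: the blocks $a$ and $c$, and the whole table $o$. Put $b_k=\delta+\kappa_k\ge0$.

First mix $k\in\{a,c\}$ with $o$, giving $k$ the weight $2/3$. The covariance is at most $\delta$, and $\kappa_o\ge-\delta$. Hence

$$K_{ko}\le6\delta-3\kappa_k=9\delta-3b_k.\tag{4}$$

Next mix $a$ with $c$. The covariance is at least $-\delta$ for every $u$, so

$$-K_{ac}\le\inf_{0<u<1}\Big(\frac{b_a}{1-u}+\frac{b_c}{u}\Big)=\big(\sqrt{b_a}+\sqrt{b_c}\big)^2=:B.\tag{5}$$

Relative to $o$, the means of $(X,Y)$ in $a$ and $c$ are $(\xi,t^*)$ and $(s^*,\eta)$ for some $\xi,\eta$. Therefore

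$$(S-K_{ao})(S-K_{co})=S\,(s^*-\xi)(t^*-\eta)=-S\,K_{ac}.\tag{6}$$

Let $R=S-9\delta$. If $R\le0$ we are done. Otherwise (4)–(6) and Cauchy–Schwarz give

$$S\,B\ \ge\ (R+3b_a)(3b_c+R)\ \ge\ 3R\,B.$$

The middle term is positive, so $B>0$. Thus $S\ge3(S-9\delta)$, that is, $S\le27\delta/2=27\alpha/8$. Optimality is shown in Ex. 13. □

**Example 13.** Let $\varepsilon>0$ be small and rational, and put $\alpha_0=8\varepsilon^2/27$. Take three blocks:

| block | protected share $\pi_k$ | negative rate $p_k$ | risk difference $e_k$ |
|---|---|---|---|
| $o$ | $1/2$ | $1/2$ | $-\alpha_0$ |
| $a$ | $1/2+\varepsilon/3$ | $1/2+\varepsilon$ | $\alpha_0/2$ |
| $c$ | $1/2+\varepsilon$ | $1/2+\varepsilon/3$ | $\alpha_0/2$ |

These data are realized by $x_k=p_k+(1-\pi_k)e_k$ and $y_k=p_k-\pi_ke_k$. By (2) and (3), a mixture of two blocks has

$$RD=ue_k+(1-u)e_l+4u(1-u)K_{kl}+O(\varepsilon^4),$$

uniformly in $u$. For $k\in\{a,c\}$ and $l=o$, the main term is $\alpha_0\big(1-\frac92(u-\frac23)^2\big)$. For the pair $a,c$ it is $\alpha_0\big(\frac12-6u(1-u)\big)$. Both lie in $[-\alpha_0,\alpha_0]$. By Lemma 4, $\alpha^*=\alpha_0+O(\varepsilon^4)$, whatever the block sizes.

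As block $o$ comes to hold almost all tuples, $s^*$ and $t^*$ both tend to $\varepsilon$. Letting $\varepsilon\to0$ then gives $s^*t^*/\alpha^*\to27/8$ and $\min\{s^*,t^*\}^2/\alpha^*\to27/8$.

Taken together, the two directions show that for a binary PD attribute $\alpha^*$ is of order $\beta+s^*t^*$. The constants depend only on the overall share of the protected group.

**Corollary 14.** *Let $G$ and $H$ be the two values of a binary PD attribute, and let $\pi$ be the overall share of $G$. Then*

$$\max\Big\{\beta,\ \frac{8}{27}s^*t^*\Big\}\le\alpha^*\le2\beta+\frac{2s^*t^*}{\pi(1-\pi)}.$$

*Proof.* The lower bound follows from Thm. 12. Every $x_i$ and $y_i$ is within $t^*+\beta$ of $P$. So $W\le2t^*+2\beta$, and $U\le2\beta+2\gamma t^*$.

It remains to show $\gamma\le s/(\pi(1-\pi))$ for $s=s^*$. This is trivial if $s\ge\min\{\pi,1-\pi\}$. Otherwise $\gamma$ is at most the value of $T$ for two blocks with shares $\pi+s$ and $\pi-s$, which is

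$$\frac{2s}{\big(\sqrt{(\pi+s)(1-\pi+s)}+\sqrt{(\pi-s)(1-\pi-s)}\big)^2}\le\frac{2s}{2\pi(1-\pi)+2s^2}.\qquad\square$$

### 4.4 Ratio-based discrimination measures

Let the decision be binary, and let $g(p)$ be one of $\log p$, $-\log(1-p)$ and $\operatorname{logit}p$. Then $|g(x)-g(y)|$ is the absolute logarithm of the risk ratio, the relative chance or the odds ratio, respectively. Taking $H$ to be the whole population covers the extended ratio and the extended chance.

Define $\alpha_g^*$, $\beta_g$ and $W_g$ as before, using the distance $|g(x)-g(y)|$. For $A,\Delta\ge0$ put

$$h(A,\Delta)=2\log\frac{1+e^{(A+\Delta)/2}}{e^{A/2}+e^{\Delta/2}}=2\log\frac{\cosh\frac{A+\Delta}4}{\cosh\frac{A-\Delta}4},\qquad h(A,\infty)=A.$$

This is the logarithm of the bounding factor of Lee [12]. It is symmetric, and it vanishes when either argument is 0. Differentiating the second expression shows that it is non-decreasing and concave in each argument. It is therefore subadditive in each argument, and $h(A,\Delta)\le\min\{A,\Delta\}$.

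The next computation is known in other forms [3, 12]. We include it for completeness.

**Lemma 15.** *Let $q_i,q_j$ be rates at which $g$ is finite, let $A=|g(q_i)-g(q_j)|$, and let $\lambda\in\mathbb R$. The maximum of $|g(q[u])-g(q[v])|$ subject to $\operatorname{logit}u-\operatorname{logit}v=\lambda$ is $h(A,|\lambda|)$.*

*Proof.* By symmetry, assume $q_i\ge q_j$ and $\lambda\ge0$. Put $\sigma=1$ if $g=\log$, and $\sigma=(1-q_i)/(1-q_j)$ otherwise. In all three cases, substitution gives

$$g(q[v])=g(q_j)+\log\frac{1+\xi e^A}{1+\xi},\qquad \xi=\frac{\sigma v}{1-v}.$$

Passing from $v$ to $u$ multiplies $\xi$ by $e^\lambda$. So

$$g(q[u])-g(q[v])=\log\frac{V+1+e^{A+\lambda}}{V+e^A+e^\lambda},\qquad V=\xi^{-1}+\xi e^{A+\lambda}.$$

Since $1+e^{A+\lambda}\ge e^A+e^\lambda$, this is non-negative and largest at the minimum $V=2e^{(A+\lambda)/2}$. There it equals $h(A,\lambda)$. □

**Theorem 16.** *Let the decision be binary, and let $g$ be finite at all rates $x_i,y_i$. Put $U_g=\beta_g+h(W_g-\beta_g,\Delta)$. Then*

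$$U_g/12\le\alpha_g^*\le U_g.$$

*Proof.* For $r\ge0$, the condition $g(x)-g(y)\le r$ says that $x$ is at most

$$e^ry,\qquad 1-e^{-r}(1-y),\qquad\text{or}\qquad\frac{e^ry}{1+(e^r-1)y},$$

respectively. These functions of $y$ are concave, so the condition defines a convex set of pairs $(x,y)$.

*Upper bound.* If $\Delta=\infty$, then $U_g=W_g$ and the bound is immediate. Otherwise all counts are positive. By convexity and Lemma 4, it suffices to consider positive weights on two blocks $i,j$.

Let $g_0$ be the least value of $g$ on the rates, and define $q_k$ by $g(q_k)=\max\{g_0,\ g(x_k)-\beta_g\}$. Then $q_k\le y_k$ and $|g(q_i)-g(q_j)|\le W_g-\beta_g$. Convexity gives $g(x[u])-g(q[u])\le\beta_g$. By Lemmas 5(c) and 15,

$$g(x[u])-g(y[v])\le\beta_g+g(q[u])-g(q[v])\le U_g.$$

Exchanging the groups gives the opposite sign.

*Lower bound.* Let $A_{kl}=|g(y_k)-g(y_l)|$ and $\delta=\alpha_g^*+\beta_g$. Convexity gives $|g(x[u])-g(y[u])|\le\beta_g$. So $|g(y[u])-g(y[v])|\le\delta$ for every two-block context, and for limits of such contexts. It follows that

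$$h(A_{kl},\Delta_{kl})\le\delta\quad\text{for all }k,l.$$

Indeed, this is trivial if $\Delta_{kl}=0$. It follows from Lemma 5(b) if $\Delta_{kl}=\infty$, and from Lemmas 5(c) and 15 otherwise.

Let $a,b$ be blocks where $g(y_k)$ takes its two extreme values, named so that $\ell_a\ge\ell_b$, and put $A=A_{ab}$. Let $c,d$ maximize and minimize $\ell_k$. Since $A=A_{ca}+A_{cb}$ and $\Delta_{ca}\le\Delta_{cb}$,

$$h(A,\Delta_{ca})\le h(A_{ca},\Delta_{ca})+h(A_{cb},\Delta_{cb})\le2\delta.$$

Likewise $h(A,\Delta_{bd})\le2\delta$. As $\Delta\le\Delta_{ca}+\Delta_{ab}+\Delta_{bd}$, we obtain $h(A,\Delta)\le5\delta$. Finally $W_g-\beta_g\le A+\beta_g$, so $U_g\le2\beta_g+5\delta\le12\alpha_g^*$. □

On the logarithmic scale, the bound of [15, Thm. 15] is $g(\min\{P+t,1\})-g(\max\{P-t,0\})$. When this is finite for a $t$-close table, Thm. 16 applies, and that bound is at least $W_g\ge U_g$. The last inequality is strict if $\Delta<\infty$ and $\beta_g<W_g$. Moreover $U_g\le\beta_g+\Delta$, whatever the value of $t$.

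## 5 Unweighted contexts

Our upper bounds hold in particular for itemset contexts. The lower bounds need more contexts than itemsets provide.

**Example 17.** Take two binary PND attributes and four blocks of equal size. Let the first attribute set the protected share to $1/4$ or $3/4$, and let the second determine a binary decision. Then $s^*=1/4$ and $t^*=1/2$.

The cover of an itemset, even with disjunctive items, is a product set. Group and decision are independent on it, so $RD=0$. Yet the two diagonal unions of blocks have $RD=1/2$ and $RD=-1/2$.

The second diagonal, taken as a table of its own, has the same $s^*$ and $t^*$. By (1), it has $RD\le0$ in every weighted context. So the converse also needs disparity to be bounded in both directions.

Unions of blocks are the contexts that further local recoding can create. When blocks have comparable sizes, they determine $\alpha^*$ up to a constant factor.

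**Theorem 18.** *Let $N_i=n_i+m_i$ and $\rho=\max_iN_i/\min_iN_i$. If $\|x(w)-y(w)\|\le\alpha$ on every union of at most two blocks, then $\alpha^*\le(2\rho+3)\,\alpha$.*

*Proof.* Fix $i,j$ with $T_{ij}\ne0$, and put $\pi_k=n_k/N_k$. We have $N_k^2\le\rho N_iN_j$ for $k=i,j$, and

$$\pi_i(1-\pi_i)+\pi_j(1-\pi_j)\le\pi_i(1-\pi_j)+\pi_j(1-\pi_i).$$

Hence $n_im_i+n_jm_j\le\rho(n_im_j+n_jm_i)$. For the union of the two blocks this gives

$$|u-v|=\frac{|n_im_j-n_jm_i|}{(n_i+n_j)(m_i+m_j)}\ge\frac{|T_{ij}|}{1+\rho}.$$

Since $\beta\le\alpha$, identity (1) shows that $|T_{ij}|\,\|y_i-y_j\|\le2(1+\rho)\alpha$. This also holds when $T_{ij}=0$. By (1) and Lemma 5(a), every weighted context on two blocks has disparity at most $\alpha+2(1+\rho)\alpha$. Lemma 4 completes the proof. □

In the binary setting of [15], an averaged converse holds with neither weights nor assumptions on sizes.

**Theorem 19.** *Let the PD and decision attributes be binary. Let block $i$ hold a fraction $\mu_i$ of the tuples, with protected share $\pi_i$ and negative rate $p_i$. Let $\pi$ be the overall protected share. If $|RD|\le\alpha$ on every union of blocks, then*

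$$\Big(\sum_i\mu_i|\pi_i-\pi|\Big)\Big(\sum_i\mu_i|p_i-P|\Big)\le(8+8\sqrt2)\,\alpha.$$

*Proof.* For non-zero $w$ with entries in $[0,1]$, let $\mu(w)=\sum_iw_i\mu_i$. Let $C(w)$ be the covariance of $\pi_i$ and $p_i$ when block $i$ has probability $w_i\mu_i/\mu(w)$. Then

$$\mu(w)^2C(w)=F(w):=\sum_{i<j}w_iw_j\mu_i\mu_j(\pi_i-\pi_j)(p_i-p_j).$$

By (2), the covariance of group and decision has absolute value at most $\alpha/4$ on every union, including single blocks. The law of total covariance then gives $|C(w)|\le\alpha/2$ for 0/1 vectors $w$. So the multilinear functions $\pm F(w)-\alpha\mu(w)/2$ are non-positive at the vertices of the unit cube, and hence on the whole cube. In particular, $|C(w)|\le\alpha$ whenever $\mu(w)=1/2$.

Let $w^a$ select the half of the mass with the largest $p_i$, splitting one block if necessary. Let $w^c$ do the same for $\pi_i$. Put $w^b=\mathbf 1-w^a$ and $w^d=\mathbf 1-w^c$. For $k\in\{a,b,c,d\}$, let $\Pi_k$ and $z_k$ be the means of $\pi_i$ and $p_i$ under $w^k$. Put $e_k=C(w^k)$ and $T_{kl}=(\Pi_k-\Pi_l)/4$.

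By the mixture formula (3), $C\big((w^k+w^l)/2\big)$ equals the quantity $M_{kl}$ of Lemma 9. The lemma applies with $\beta=\alpha$ and gives

$$(\Pi_c-\Pi_d)(z_a-z_b)\le(8+8\sqrt2)\,\alpha.$$

Each factor on the left is twice a mean absolute deviation from a median. It is therefore at least the corresponding mean absolute deviation from the mean. □

## 6 Related work

**Anonymization and non-discrimination.** The closest work is [15], which supplies the question, the tokenism convention and the bounds improved here. Hajian et al. [10] enforce privacy and α-protection jointly by generalization. Datta et al. [5] describe correspondences between definitions in the two fields. Feldman et al. [8] and Aalmoes et al. [1] relate parity in the whole population to the predictability of the protected attribute. We know of no earlier converse to [15, Thm. 10].

**Bounds on confounding.** Bounding a spurious association by a product of two associations goes back to Cornfield et al. [4]. Ding and VanderWeele [6] give such conditions for risk difference, and Lee [12] gives the factor $e^h$ for risk ratio. The factor $\tanh(\Delta/4)$ is Birkhoff's contraction coefficient [2]. Cohen and Fausti [3] prove the sharp bound on variational distance that underlies Lemma 5(a). Our upper bounds use these ideas, and for $\beta=0$ they are essentially these known inequalities.

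Those results say that a disparity not present within blocks requires both associations to be strong. Thms. 10 and 12, and the lower bound of Thm. 16, go in the opposite direction: two strong associations force a disparity in some context. For two blocks without local disparity, this follows from Cornfield's product identity. Our constants hold for any number of blocks and any local disparities.

**Collapsibility.** Exact invariance under arbitrary pooling of strata has been studied as strong collapsibility [7] and uniform nonconfounding [9]. At $\alpha=0$, Thm. 12 says that the block is independent of the group or of the decision, a dichotomy of the kind found in that literature. Thm. 12 gives its quantitative form with the optimal constant.

**Fairness over many contexts.** Kearns et al. [11] audit fairness over rich families of subgroups. Mandal et al. [14] consider reweightings of individual records, and observe that fixing the group totals makes the search for the worst one a linear program. Lemma 4 applies the same device to blocks. The extremal role of binary confounders appears in sensitivity analysis [17].

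## 7 Conclusions

Over weighted contexts, the worst-case disparity of every table is $\beta+\gamma(W-\beta)$ up to a factor $3+2\sqrt2$. This holds for any finite PD domain and any finite metric space of decisions. The bound of [15] results from replacing $\gamma$ by 1 and $W$ by its largest possible value.

In the other direction, strong α-protection forces $s^*t^*\le27\alpha/8$. A publisher who wants this guarantee must make the blocks nearly uninformative about the decision or about the protected attribute. The algorithms of [15] take the first route. Thm. 7 shows that the second, in the form of small imbalance together with small local disparity, also works, and it allows the decision to remain predictable.

Two questions remain open. The best constant in Thm. 10 for $\beta>0$ is not known, and we have not optimized those of Thms. 16, 18 and 19. We also have not measured how much utility a sanitization algorithm gains on real data by using Thm. 6 or Thm. 7 as its test.
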